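\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ep}{\mathcal{E}^{\mathsf{P}}_{\eta}}
\newcommand{\Ed}{\mathcal{E}^{\mathsf{D}}}
\newcommand{\Ea}{\mathcal{E}_{\eta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Restarts Suffice for Online Optimization\\ with Long-Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who faces $m$ \emph{long-term constraints} wants a large total reward over $T$ rounds and a small cumulative violation.
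Castiglioni, Celli, Marchesi, Romano, and Gatti proved a \emph{best-of-both-worlds} theorem for this problem.
One algorithm, built from black-box regret minimizers, has sublinear regret under stochastic constraints, earns a $\rho/(1+\rho)$ fraction of the optimum under adversarial ones, and has sublinear violation in both cases. Here $\rho$ is the margin of strict feasibility.
We give a short proof of this theorem.
Our algorithm plays the usual Lagrangian game, and restarts it with half the weight on the rewards whenever the violation reaches a fixed threshold.
The analysis consists of one inequality and one geometric sum.
It gives $\tilde O(\sqrt T)$ bounds for every $\rho\ge0$, with no information on $\rho$, and it covers bandit feedback and non-convex problems.
The same inequality also yields the explicit bounds for the original algorithm, with their original constants.
\end{abstract}

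\section{Introduction}

In online optimization with long-term constraints, a decision maker picks $x_t\in\cX$ in each of $T$ rounds, and only afterwards receives feedback on a reward function $f_t$ and a vector $g_t$ of $m$ constraint functions.
Single decisions may be infeasible, but every coordinate of $\sum_t g_t(x_t)$ should have a sublinear upper bound.
The natural baseline is the best fixed randomized decision that is feasible on average.
Against an adversary, no algorithm can match this baseline while keeping the violation sublinear~\cite{MTY09}.

Castiglioni et al.~\cite{CCMRG22} showed what can be achieved instead.
Their algorithm matches the baseline under stochastic constraints, and obtains a $\rho/(1+\rho)$ fraction of it under adversarial constraints.
Given a constant lower bound on the feasibility parameter $\rho$, the additive error and the violation are $\tilde O(\sqrt T)$.
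For arbitrary $\rho$ and stochastic constraints, they are $\tilde O(T^{3/4})$.
The theorem is a reduction to \emph{arbitrary} regret minimizers, which is why it applies to any decision set and feedback model for which one exists.
Later approaches avoid some of its machinery, but they restrict either the regret minimizers or the problem (see Table~\ref{tab:results}).

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Algorithm} & \textbf{Primal learner} & \textbf{Requirement on $\rho\ge0$} & \textbf{Error, violation}\\
\midrule
Castiglioni et al.~\cite{CCMRG22} & arbitrary & known $\hat\rho\in[2T^{-1/4},\rho]$ & $\tilde O(\sqrt T/\hat\rho)$\\
 & arbitrary & none (stochastic only) & $\tilde O(T^{3/4})$\\
Bernasconi et al.~\cite{BCC24} & weakly adaptive & positive constant & $\tilde O(\sqrt T)$\\
Bernasconi et al.~\cite{BCCF24} & specific, finite $\cX$ & none & $\tilde O(\sqrt T)$\\
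Yu et al.~\cite{YLL26} & specific, convex case & none & $\tilde O(\sqrt T)$\\
\midrule
\textbf{Theorem~\ref{thm:main}} & arbitrary & none & $\tilde O(\sqrt T)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for stochastic and adversarial constraints. The adversarial baselines of \cite{BCCF24,YLL26} differ from ours (see Section~\ref{sec:related}).}
\label{tab:results}
\end{table}

\subsection{Original contributions}

We prove the theorem of~\cite{CCMRG22}, for arbitrary regret minimizers, with a single rule: \emph{when the violation of the current Lagrangian game reaches $2E$, halve the weight of the rewards and start again}.
Here $E=\tilde O(\sqrt T)$ collects the regret bounds of the black boxes and a concentration term.
A game with weight $2^{-k}$ satisfies
\[
\text{regret}\;\le\;2^k\,\big(E-[\text{violation}]^+\big).
\]
So it never loses more than $2^kE$, and it \emph{gains} at least $2^kE$ if it ends in a restart.
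The first $k$ games thus gain $(2^k-1)E$, which pays for all but $E$ of the loss in the next one.
The total gain cannot exceed $T$, so there are at most $\log_2T$ restarts and the violation is $O(E\log T)$.

This argument treats stochastic and adversarial constraints together.
It has no recovery phase, no procedure to estimate $\rho$, no separate case for small $\rho$, and no duality theorem.
It also needs none of the interval-regret bounds, constraint estimators, or drift computations of later works.
Its conclusion (Theorem~\ref{thm:main}) contains all the rates of~\cite{CCMRG22}. It improves $\tilde O(T^{3/4})$ to $\tilde O(\sqrt T)$, and it drops the lower bound on $\rho$ from the input.

When $\rho$ is a known constant, the violation bound of Theorem~\ref{thm:main} hides a logarithmic factor that the explicit bounds of~\cite{CCMRG22} do not have.
So that nothing is lost, Section~\ref{sec:explicit} derives those explicit bounds as well, from the same inequality.

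\section{Related works}\label{sec:related}

We review the closest proofs and indicate which ideas we take from them.

\paragraph{Lagrangian games.}
Inequalities that bound regret and violation jointly go back at least to Mahdavi et al.~\cite{MJY12}.
Immorlica et al.~\cite{ISSS22} introduced the game between black-box primal and dual regret minimizers, for knapsack constraints.
Castiglioni et al.~\cite{CCMRG22} handle general constraints by following this game with a recovery phase, which repays the violation at rate $\rho$.
We borrow two ideas from them. The first is that a large violation certifies a surplus of reward. The second is the mixture that produces the ratio $\rho/(1+\rho)$.
They spend the surplus on recovery, whereas we spend it on the regret of the next game.

\paragraph{Unknown feasibility parameter.}
Bernasconi, Castiglioni, and Celli~\cite{BCC24}, building on~\cite{CCK24}, dispense with the knowledge of $\rho>0$ by requiring small regret on every interval and proving that the multipliers stay bounded.
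They also show that a single game between ordinary regret minimizers can fail to have sublinear violation.
For finitely many actions, Bernasconi et al.~\cite{BCCF24} simplify the primal-dual approach by running mirror descent on optimistic estimates of the feasible set, built with adaptive weights.
They need no strict feasibility in the stochastic case, and they define the adversarial $\rho$ through pure strategies.

\paragraph{Exponential penalties.}
For convex problems, Sinha and Vaze~\cite{SV24} use an exponential Lyapunov function to compete with decisions that are feasible in every round.
Yu, Lee, and Lee~\cite{YLL26} extend this method to stochastic constraints without Slater's condition, by adding an adaptive regularizer to the dual update; see also~\cite{Agg26}.
Our halving rule is a discrete counterpart of an exponential penalty.
As in~\cite{SV24}, the factor $\log T$ arises because regret is bounded below by $-O(T)$.

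\paragraph{Restarts.}
The doubling trick is standard~\cite{CL06}.
The closest use of it that we know is by Chzhen et al.~\cite{CGLS23}, for stochastic contextual bandits with knapsacks.
They restart with a doubled dual step size when the costs overshoot a threshold, and they bound the number of restarts through the norm of an optimal multiplier.
In our analysis no optimal multiplier needs to exist, because each game is paid for by the earlier ones.

\section{Preliminaries}\label{sec:prel}

The model is that of~\cite{CCMRG22}.
In round $t\in[T]=\{1,\dots,T\}$, the decision maker picks $x_t$ from an arbitrary set $\cX$.
The environment, which knows the past but not $x_t$, picks $f_t:\cX\to[0,1]$ and $g_t:\cX\to[-1,1]^m$.
The feedback is either the pair of functions (\emph{full}) or their values at $x_t$ (\emph{bandit}).
Let $\Xi$ be the set of \emph{strategy mixtures}, that is, probability measures on $\cX$.
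All functions are measurable, and $h(\xi)$ stands for $\mathbb{E}_{x\sim\xi}\,h(x)$.
For an interval $I$ of rounds, let
\[
R_I(\xi):=\sum_{t\in I}\big(f_t(\xi)-f_t(x_t)\big),
\qquad
V_I:=\max_{i\in[m]}\sum_{t\in I}g_{t,i}(x_t).
\]
Over consecutive intervals, $R_I(\xi)$ is additive and $V_I$ is subadditive. We write $[z]^+:=\max\{z,0\}$.

\subsection{Baselines and feasibility}

Rewards and constraints can each be stochastic or adversarial.
\emph{Stochastic} functions are drawn afresh in each round from a fixed distribution, and $\bar f$ (or $\bar g$) denotes their mean.
For \emph{adversarial} functions, $\bar f$ (or $\bar g$) denotes their average over the $T$ rounds.
The baseline, the regret, and the violation are
\[
\OPT:=\sup\{\bar f(\xi):\xi\in\Xi,\ \bar g(\xi)\le0\},\qquad
R^T:=T\,\OPT-\sum_{t=1}^Tf_t(x_t),\qquad V^t:=V_{[t]}.
\]
The \emph{feasibility parameter} is $\rho:=\sup_\xi\min_i(-\bar g_i(\xi))$ for stochastic constraints, and $\rho:=\sup_\xi\min_{t,i}(-g_{t,i}(\xi))$ for adversarial ones.
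We assume $\rho\ge0$, so that $\rho\in[0,1]$.

We keep two conventions of~\cite{CCMRG22}.
First, suprema over $\Xi$ are treated as attained; otherwise one uses near-maximizers.
We let $\xi^*$ attain $\OPT$ and $\xi^\circ$ attain $\rho$.
Second, under stochastic constraints $\xi^*$ is treated as non-random, as it is when the rewards are stochastic or fixed in advance.
This is implicit in~\cite{CCMRG22}, where the Azuma--Hoeffding inequality is applied to $\xi^*$.
Lemma~\ref{lem:hindsight} shows how to do without it.

\subsection{Regret minimizers and concentration}

A \emph{regret minimizer} (RM) for a set $\mathcal W$ outputs points $w_t\in\mathcal W$ and receives feedback on utility functions $u_t$, which may depend on the past.
Its regret after $n$ rounds is $\sup_w\sum_{t\le n}(u_t(w)-u_t(w_t))$.
We use the same black boxes as~\cite{CCMRG22}.\footnote{As there, the bounds are invoked at data-dependent rounds. A bound for the horizon $T$ gives the same bound for all $n\le T$ at once, since an adversary can switch to constant utilities as soon as it is exceeded.}
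\begin{itemize}
\item A \emph{primal} RM works on $\cX$, with a failure probability $\eta$ and utilities in a given interval of length $L$. With probability at least $1-\eta$, its regret is at most $L\,\Ep$ for all $n\le T$.
\item A \emph{dual} RM works on $\cD:=\{\lambda\in\mathbb{R}^m_{\ge0}:\|\lambda\|_1\le1\}$ or on the simplex $\Delta_m$, with utilities $\lambda\mapsto\ip{\lambda}{y_t}$, where $y_t\in[-1,1]^m$. Its regret is at most $\Ed$ for all $n\le T$. Exponential weights give $\Ed=O(\sqrt{T\log(m+1)})$~\cite{CL06}.
\end{itemize}
The only other tool is the maximal Azuma--Hoeffding inequality~\cite{Hoe63}.
If $Z_1,\dots,Z_T\in[-1,1]$ are adapted to a filtration $(\mathcal H_t)$, then with probability at least $1-\eta$,
\begin{equation}\label{eq:azuma}
\sum_{t\le n}\big(Z_t-\mathbb{E}[Z_t\mid\mathcal H_{t-1}]\big)\le\Ea:=\sqrt{2T\ln(1/\eta)}\qquad\text{for all }n\le T.
\end{equation}
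We always let $\mathcal H_{t-1}$ consist of the first $t-1$ rounds and the outputs of the RMs for round $t$.

\section{A restarting meta-algorithm}\label{sec:alg}

\paragraph{Lagrangian game.}
The \emph{game with weight $v\in[0,1]$} starts with a fresh primal RM and a fresh dual RM on $\cD$.
In round $t$ they output $x_t$ and $\lambda_t$, and the decision maker plays $x_t$.
Their respective utilities are
\[
x\mapsto v f_t(x)-\ip{\lambda_t}{g_t(x)}\in[-1,1+v]
\qquad\text{and}\qquad
\lambda\mapsto\ip{\lambda}{g_t(x_t)}.
\]
Under bandit feedback, the primal RM sees only the value of its utility at $x_t$.
The dual utility is fully known under either kind of feedback.

\paragraph{Algorithm description.}
Given $T$ and $\delta\in(0,1)$, set
\[
N:=\lfloor\log_2T\rfloor+1,\qquad \eta:=\frac{\delta}{3N},\qquad E:=3\Ep+\Ed+\Ea .
\]
Note that $2^N-1\ge T$ and $E>1$.
Algorithm~\ref{alg:main} runs in phases $k=0,1,\dots$, and stops after round $T$.
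A phase is \emph{complete} once its own violation has reached $2E$.

\begin{algorithm}[H]
\caption{\textsc{Restart}$(T,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Start a new game with weight $2^{-k}$, and set $I\gets\emptyset$
\While{$V_I<2E$}
\State Play the next round with this game, and add the round to $I$
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis against safe strategy mixtures}\label{sec:safe}

We first compare Algorithm~\ref{alg:main} with mixtures that the dual player cannot penalize by much.
All proofs are in Appendix~\ref{app}.

\begin{definition}
Under stochastic constraints, $\xi\in\Xi$ is \emph{safe} if it is non-random and $\bar g(\xi)\le0$.
Under adversarial constraints, $\xi$ is \emph{safe} if $g_t(\xi)\le0$ for all $t\in[T]$; here it may be chosen in hindsight.
\end{definition}

Adding the regret bounds of the two players describes a single game.
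A \emph{prefix} of a game is an initial interval of its rounds, possibly all of them.

\begin{lemma}\label{lem:game}
Let $\xi$ be safe, and consider a game with weight $v$.
With probability at least $1-2\eta$, every prefix $I$ of the game satisfies
\begin{equation}\label{eq:game}
v\,R_I(\xi)+[V_I]^+\le E .
\end{equation}
\end{lemma}

In particular, a complete phase has negative regret.
Summing over the phases bounds both the total regret and the number of phases.

\begin{lemma}\label{lem:sum}
Let $\xi$ be safe. With probability at least $1-2N\eta$, Algorithm~\ref{alg:main} satisfies $R_{[t]}(\xi)\le E$ and $V^t\le N(2E+1)$ for all $t\in[T]$.
\end{lemma}

\section{Analysis with stochastic and adversarial constraints}\label{sec:main}

It remains to name a safe mixture in each setting.
Under stochastic constraints we take $\xi^*$.
Under adversarial constraints we dilute a reward-maximizing mixture with $\xi^\circ$, following~\cite{CCMRG22,BCC24}.
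This gives the main theorem.

\begin{theorem}\label{thm:main}
Let $\rho\ge0$ be arbitrary, and suppose that the rewards are adversarial.
With probability at least $1-\delta$, Algorithm~\ref{alg:main} has $V^t\le N(2E+1)$ for all $t\in[T]$, and
\[
\sum_{t=1}^Tf_t(x_t)\ \ge\
\begin{cases}
T\,\OPT-E&\text{if the constraints are stochastic,}\\[3pt]
\dfrac{\rho}{1+\rho}\,T\,\OPT-E&\text{if the constraints are adversarial.}
\end{cases}
\]
The same holds for stochastic rewards, with $E+\Ea$ in place of $E$ in the reward bounds.
\end{theorem}

\begin{remark}[Rates]
If the RMs have regret $\tilde O(\sqrt T)$, then the additive error and the violation are $\tilde O(\sqrt T)$ in all four settings, uniformly in $\rho$.
This implies the rates $\tilde O(\sqrt T/\hat\rho)$ and $\tilde O(T^{3/4})$ of~\cite[Sections 5--7]{CCMRG22}, as well as the rate $\tilde O(\sqrt T/\rho)$ obtained in~\cite[Section 8]{CCMRG22} by estimating $\rho$.
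The violation is bounded at every round, so in the auction applications of~\cite{CCMRG22} spending never runs more than $\tilde O(\sqrt T)$ ahead of schedule.
\end{remark}

If adversarial rewards react to past stochastic constraints, then $\xi^*$ is random.
The next lemma covers this case, using the principle that regret bounds imply uniform tail bounds~\cite{RS17}.
Its hypothesis holds for every RM that accepts arbitrary bounded utilities.

\begin{lemma}\label{lem:hindsight}
Suppose that the constraints are stochastic, the rewards are adversarial, and the primal regret bound also applies to the utilities $x\mapsto\ip{\lambda_t}{g_t(x)-\bar g(x)}$.
Then Theorem~\ref{thm:main} holds for $\xi^*$ chosen in hindsight, once $E$ is replaced by $E+4\Ep$ in the algorithm and in the bounds.
\end{lemma}

\section{How to recover the original explicit bounds}\label{sec:explicit}

Theorem~\ref{thm:main} does not depend on this section.
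Here we show that the inequality behind Lemma~\ref{lem:game} also proves the theorems of~\cite[Sections 5--7]{CCMRG22} for the algorithm of that paper.
Given $\hat\rho\in[0,\rho]$, now let $\eta:=\delta/3$ and $r:=\max\{\hat\rho/2,T^{-1/4}\}$, which is called $\tilde\rho$ there. Set
\[
\cA:=\sqrt{8T\ln\frac{18mT^2}{\eta}},\qquad
B:=\Big(1+\frac2r\Big)\Ep+\frac{\Ed}{r},\qquad
M:=B+\Big(2+\frac3r\Big)\cA+\frac{2\sqrt T}{r}.
\]
Up to a rescaling of the utilities, the \emph{two-phase algorithm} of~\cite{CCMRG22} is as follows.
It plays round $t$ with the game of weight $r$ for as long as $V^{t-1}\le(T-t)r+M-1$.
When this test first fails, it enters the \emph{recovery phase}, and plays all remaining rounds with a new game of weight $0$ whose dual RM works on $\Delta_m$.

\begin{theorem}\label{thm:explicit}
Let $(\alpha,a):=(1,\cA)$ for stochastic constraints, and $(\alpha,a):=(\frac{\rho}{1+\rho},0)$ for adversarial ones.
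With probability at least $1-\delta$, the two-phase algorithm satisfies the following.
\begin{enumerate}
\item[(i)] $\sum_{t=1}^Tf_t(x_t)\ge\alpha\,T\,\OPT-B-a/r$, with a further $\cA$ subtracted for stochastic rewards.
\item[(ii)] $V^T\le M+2\Ep+\Ed+a+T[r-\rho]^+$.
\item[(iii)] If rewards and constraints are both stochastic, the recovery phase is never entered.
\end{enumerate}
If rewards and constraints are both adversarial, the probability is at least $1-2\delta/3$.
\end{theorem}

\begin{remark}
The term $T[r-\rho]^+$ vanishes when $\hat\rho\ge2T^{-1/4}$.
In all cases it is at most $T^{3/4}$, and $1/r\le T^{1/4}$.
These substitutions give the bounds stated in~\cite{CCMRG22}.
Our proof of (i) and (ii) is the argument of that paper, carried out once for all settings.
Our proof of (iii) replaces its strong duality results by a single convex combination.
\end{remark}

\appendix

\section{Omitted proofs}\label{app}

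\subsection{Proofs for Section~\ref{sec:safe}}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
With probability at least $1-\eta$, the primal regret bound holds.
Averaging it over $x\sim\xi$ gives, for all prefixes $I$ and all $\xi\in\Xi$,
\[
v\,R_I(\xi)+\sum_{t\in I}\ip{\lambda_t}{g_t(x_t)}\le(2+v)\Ep+\sum_{t\in I}\ip{\lambda_t}{g_t(\xi)}.
\]
The dual regret bound, against the vertices $0,e_1,\dots,e_m$ of $\cD$, shows that the sum on the left is at least $[V_I]^+-\Ed$. Hence
\begin{equation}\label{eq:raw}
v\,R_I(\xi)+[V_I]^+\le(2+v)\Ep+\Ed+\sum_{t\in I}\ip{\lambda_t}{g_t(\xi)}.
\end{equation}
Now let $\xi$ be safe.
Under adversarial constraints, every term of the last sum is at most $0$.
Under stochastic constraints, the terms lie in $[-1,1]$ and have conditional means $\ip{\lambda_t}{\bar g(\xi)}\le0$.
By~\eqref{eq:azuma}, with $Z_t=0$ outside the game, the sum is then at most $\Ea$ for all prefixes, with probability at least $1-\eta$.
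Since $v\le1$, the right-hand side of~\eqref{eq:raw} is at most $E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
With probability at least $1-2N\eta$, inequality~\eqref{eq:game} holds in each of the phases $k=0,\dots,N-1$ that takes place.
For a prefix $I$ of phase $k$, it reads
\[
R_I(\xi)\le2^k\big(E-[V_I]^+\big).
\]
This is always at most $2^kE$, and it is at most $-2^kE$ if $I$ is a complete phase.
So if the first $k\le N$ phases are complete, their total regret against $\xi$ is at most $-(2^k-1)E$.

For $k=N$ this quantity is less than $-T$, which is impossible with rewards in $[0,1]$.
Every round $t$ therefore lies in some phase $k\le N-1$, and
\[
R_{[t]}(\xi)\le-(2^k-1)E+2^kE=E.
\]
Finally, one round adds at most $1$ to the violation, so every prefix $I$ of a phase has $V_I\le2E+1$.
Adding over at most $N$ phases gives $V^t\le N(2E+1)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

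\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under stochastic constraints, let $\alpha:=1$ and $\xi':=\xi^*$.
Under adversarial constraints, let $\alpha:=\rho/(1+\rho)$ and let $\xi'$ maximize $\bar f$ over all of $\Xi$.
In both cases $\bar f(\xi')\ge\OPT$, and the mixture
\[
\xi:=\alpha\,\xi'+(1-\alpha)\,\xi^\circ
\]
is safe. Indeed, in the first case $\xi=\xi^*$, and in the second $g_{t,i}(\xi)\le\alpha-(1-\alpha)\rho=0$ for all $t,i$.
Lemma~\ref{lem:sum} gives the violation bound and, since rewards are non-negative,
\[
\sum_{t=1}^Tf_t(x_t)\ge\sum_{t=1}^Tf_t(\xi)-E\ge\alpha\sum_{t=1}^Tf_t(\xi')-E.
\]
For adversarial rewards, $\sum_tf_t(\xi')=T\bar f(\xi')\ge T\,\OPT$.
For stochastic rewards, $\xi'$ is non-random, so~\eqref{eq:azuma} gives $\sum_tf_t(\xi')\ge T\,\OPT-\Ea$ with probability at least $1-\eta$.
The total failure probability is at most $(2N+1)\eta\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hindsight}]
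Fix a phase. For the analysis only, run one more primal RM during this phase on the utilities $h_t(x):=\ip{\lambda_t}{g_t(x)-\bar g(x)}\in[-2,2]$.
Its output $y_t$ is chosen before $g_t$ is drawn.
Apply its regret bound, and then~\eqref{eq:azuma} with $Z_t=\ip{\lambda_t}{g_t(y_t)}$.
With probability at least $1-2\eta$, all prefixes $I$ and all $\xi$ with $\bar g(\xi)\le0$ satisfy
\[
\sum_{t\in I}\ip{\lambda_t}{g_t(\xi)}\le\sum_{t\in I}h_t(\xi)\le\sum_{t\in I}h_t(y_t)+4\Ep\le\Ea+4\Ep .
\]
By~\eqref{eq:raw}, with probability at least $1-3\eta$, inequality~\eqref{eq:game} holds with $E+4\Ep$ for all such $\xi$ at once.
The proof of Lemma~\ref{lem:sum} now applies to $\xi^*$, with failure probability $3N\eta=\delta$, and $R_{[T]}(\xi^*)=R^T$.
\end{proof}

\subsection{Proof for Section~\ref{sec:explicit}}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
The two primal regret bounds fail with total probability at most $2\eta$.
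We also use~\eqref{eq:azuma} at most $m+4$ times with deviation $\cA$.
Each use fails with probability at most $\eta/(18m)$, for a total of at most $\eta$, and none is needed in the fully adversarial setting.
Assume that no failure occurs.

Let $I$ and $J$ be the rounds of the first phase and of the recovery phase.
The switching test gives
\begin{equation}\label{eq:switch}
V_I\le r|J|+M,\qquad\text{and}\qquad V_I>r(|J|-1)+M-1\quad\text{if }J\ne\emptyset.
\end{equation}
As $M\ge2$ and $r\le1$, we have $[V_I]^+\ge r|J|$ whether or not $J$ is empty.
Let $\xi$ be the safe mixture from the proof of Theorem~\ref{thm:main}.
Take $v=r$ in~\eqref{eq:raw}, and bound its last sum by $a$ as in Lemma~\ref{lem:game}. This gives
\begin{equation}\label{eq:play}
r\,R_I(\xi)+[V_I]^+\le rB+a.
\end{equation}

\emph{(i)} We get $R_{[T]}(\xi)\le R_I(\xi)+|J|\le B+a/r$.
As in Theorem~\ref{thm:main}, $\sum_tf_t(\xi)$ is at least $\alpha\,T\,\OPT$ for adversarial rewards, and at least $\alpha\,T\,\OPT-\cA$ for stochastic ones.

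\emph{(ii)} In the recovery phase the dual set is $\Delta_m$, so~\eqref{eq:raw} holds with $v=0$ and with $V_J$ in place of $[V_J]^+$.
Apply it to $\xi^\circ$. Since $\|\lambda_t\|_1=1$, each term $\ip{\lambda_t}{g_t(\xi^\circ)}$ is at most $-\rho$ (in conditional expectation, if the constraints are stochastic).
Thus $V_J\le2\Ep+\Ed+a-\rho|J|$.
Adding the first inequality of~\eqref{eq:switch} proves the claim.

\emph{(iii)} Here $\xi=\xi^*$ and $a=\cA$. By~\eqref{eq:switch}, it suffices to show that $W:=[V_I]^+\le M-1$.
If $r=T^{-1/4}$, then $-rR_I(\xi^*)\le rT=\sqrt T/r$, and~\eqref{eq:play} gives $W\le B+\cA+\sqrt T/r\le M-1$.

Otherwise, $0<r\le\rho/2\le1/2$.
Let $\zeta$ be the empirical distribution of $(x_t)_{t\in I}$, and let $\epsilon:=(W+\cA)/|I|$.
Applying~\eqref{eq:azuma} to each $-g_{t,i}(x_t)$ and to $f_t(x_t)-f_t(\xi^*)$ gives
\[
\max_i\bar g_i(\zeta)\le\epsilon
\qquad\text{and}\qquad
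-R_I(\xi^*)\le|I|\big(\bar f(\zeta)-\OPT\big)+\cA.
\]
By the first inequality, the mixture $(\rho\zeta+\epsilon\xi^\circ)/(\rho+\epsilon)$ is feasible for $\bar g$.
Hence $\rho\bar f(\zeta)\le(\rho+\epsilon)\OPT\le\rho\,\OPT+\epsilon$.
The second inequality then gives
\[
-rR_I(\xi^*)\le\frac r\rho\,(W+\cA)+r\cA\le\frac W2+\cA .
\]
Substituting into~\eqref{eq:play} yields $W\le2rB+4\cA\le B+4\cA\le M-1$.
\end{proof}

\end{document}
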